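# Generation of Conjugate Directions by Prescribed Rotations: Doubly Logarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's technique for generating conjugate directions without derivatives alternately transforms the search directions orthogonally and normalizes them. Nazareth studied the version in which the transformations are plane rotations fixed in advance. We ask how much ill-conditioning must slow such a process down. For each $n$ we construct one sequence of plane rotations which, in exact arithmetic and for every positive definite quadratic, makes the directions conjugate to within $\epsilon$ after $O(n^5\log^3 n+n^3\log\log(\kappa/\epsilon))$ rotations. Here $\kappa$ is the condition number of the Hessian in the normalized starting directions. For $n=3$ we prove that every prescribed sequence of plane rotations needs order $\log\log\kappa$ rotations in the worst case, so that none has quadratic termination. Also for $n=3$, Nazareth's angles $\pm\pi/4$ alone need at least order $\sqrt{\log\kappa}$ rotations.

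**1. Introduction.** Methods for minimization without derivatives build conjugate directions in order to overcome ill-conditioning. Powell [2] proposed a very simple way to build them. One scales each direction so that the second derivative along it is one, multiplies the set by an orthogonal matrix, and repeats. The determinant of the normalized directions, which measures conjugacy [1], never decreases in absolute value. No line search has to be exact, and no mixed second derivative is estimated.

Nazareth [3] took the orthogonal matrices to be plane rotations through $\pm\pi/4$ in a prescribed cyclic order. He proved convergence for a large class of orders and gave examples of cycling. His analysis leaves open how fast a prescribed sequence can be on a badly conditioned problem. In particular, it leaves open whether such a sequence can share the quadratic termination of the method in [1], that is, reach conjugacy in a bounded number of steps.

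Related processes have been studied more recently. Detherage and Shah [4] orthogonalize pairs chosen uniformly at random and obtain a bound of order $n^2\log(n\kappa/\epsilon)$ steps. Rescaling along random orthogonal frames is used in the evolution strategy analyzed by Glasmachers and Krause [5], and it describes batch normalization with random orthogonal weights [6]. The bounds known to us for such processes all grow at least like $\log\kappa$. A dependence of order $\log\log\kappa$ is familiar from rational iterations for the polar decomposition [7], but these invert or factorize a matrix at each step.

One might expect $\log\kappa$ to be unavoidable. A rotation increases the determinant by a large factor only if its two directions are almost parallel. A nearly dependent set need not contain such a pair, and a prescribed sequence cannot look for the combination that almost vanishes.

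We show that a prescribed sequence can instead *move* that combination to a known position, at a quadratic rate, and then remove it with one rotation. This gives the $\log\log\kappa$ bound for every $n$ (Theorem 4.1). Sections 2 and 3 contain the tools, and Section 4 the construction. In Section 5 we prove that the dependence on $\kappa$ is best possible for plane rotations in three variables. All results concern quadratics in exact arithmetic.

**2. The Algorithm.**

2.1. *Prescribed Rotations.* Let $\psi$ be a quadratic in $n\ge3$ variables with positive definite Hessian $A$. Lengths, angles and projections refer to the inner product $\langle x,y\rangle=x^TAy$. Lengths are available from function values, since
$$\|d\|^2=\psi(x+d)-2\psi(x)+\psi(x-d).$$

We maintain independent unit directions $d_1,\dots,d_n$. A *rotation* of the pair $(d_p,d_q)$ through $\theta$ replaces it by
$$
d_p'=\frac{d_p\cos\theta+d_q\sin\theta}{\|d_p\cos\theta+d_q\sin\theta\|},\qquad
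d_q'=\frac{d_q\cos\theta-d_p\sin\theta}{\|d_q\cos\theta-d_p\sin\theta\|}. \tag{2.1a}
$$
A sequence of rotations is *prescribed* if its pairs and angles do not depend on the problem. Algorithm C of [3] uses $\theta=\pm\pi/4$. Line searches may be interleaved freely, as they do not affect the directions.

Let $A^{(k)}=(\langle d_i,d_j\rangle)$ be the Gram matrix before the $k$th rotation, and let $\kappa$ be the spectral condition number of $A^{(1)}$. If we start from the coordinate directions, $\kappa$ is at most $n$ times the condition number of $A$.

2.2. *Basic Relations.* As in [3], $|\langle d_i,d_j\rangle|$ is the *weight* of a pair. For a set $X$ of directions, let $w(X)$ be its largest weight and $G(X)\in(0,1]$ its Gram determinant. If $P$ is the projection onto the span of $X$, then
$$G(X,u)=G(X)(1-\|Pu\|^2)\le G(X). \tag{2.2a}$$

Put $c=\langle d_p,d_q\rangle$. The squared denominators in (2.1a) are $1\pm c\sin2\theta$. Hence, for every set containing both directions,
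$$
c'=\frac{c\cos2\theta}{(1-c^2\sin^22\theta)^{1/2}},\qquad G'=\frac{G}{1-c^2\sin^22\theta}. \tag{2.2b}
$$
In particular, rotations within a set never decrease its Gram determinant.

Let $\Phi=-\log G(X)$, and let $e$ be the Frobenius distance of the Gram matrix of $X$ from $I$. Its eigenvalues $\lambda_i$ have mean one, so $\Phi=\sum(\lambda_i-1-\log\lambda_i)$. On $[\frac12,\frac32]$ a summand lies between $(\lambda_i-1)^2/3$ and $(\lambda_i-1)^2$, and elsewhere it exceeds $1/20$. Thus
$$
\Phi\le e^2\ \text{ if } e\le\tfrac12,\qquad e^2\le3\Phi\ \text{ if }\Phi\le\tfrac1{20}. \tag{2.2c}
$$
If $w(X)\le1/(2n)$, then $e\le\frac12$, and therefore
$$
G(X)\ge\tfrac34,\qquad \|Pu\|^2\le2n\max_{x\in X}\langle u,x\rangle^2. \tag{2.2d}
$$

2.3. *Two Composite Moves.* The move $L(d_p,d_q)$ is a rotation through $\pi/4$ followed by one through $-\pi/4$. Writing $c=\sin\chi$ with $|\chi|<\pi/2$, we find
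$$
d_p'=\alpha d_p-\beta d_q,\quad d_q'=\alpha d_q-\beta d_p,\qquad
\alpha=\frac{\cos(\chi/2)}{\cos\chi},\quad\beta=\frac{\sin(\chi/2)}{\cos\chi}. \tag{2.3a}
$$
This is Löwdin's symmetric orthogonalization [8]. It makes the pair conjugate by turning each member through $|\chi|/2<\pi/4$.

Other angles allow us to imitate over-relaxation [9].

LEMMA 2.1. *Rotate one pair successively through fixed angles $\theta_1,\dots,\theta_r$ with sum zero, and put $\omega=\frac12(1-\prod\cos2\theta_i)$. Then, for $|c|\le\frac12$,*
$$d_p'=d_p-\omega c\,d_q+O(c^2),\qquad d_q'=d_q-\omega c\,d_p+O(c^2).$$

For $L$ we have $\omega=\frac12$. The function $\cos^5(2\theta)\cos(10\theta)$ equals $1$ at zero and is less than $-0.34$ at $\pi/10$. Fix a point $\theta_*$ between them at which it equals $-\frac13$. The move $V(d_p,d_q)$ consists of five rotations through $\theta_*$ and one through $-5\theta_*$. It has $\omega=\frac23$.

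*Notation.* The letter $C$ and the symbol $O$ denote absolute constants. We put
$$M=C_0n^2,\qquad \eta=\frac1{Bn^3},\qquad\tau=\eta^4B^{-n}.$$
Here $C_0$ is a large absolute constant. A small absolute constant $t>0$ is fixed in the proof of Lemma 4.3, and the large absolute constant $B$ is chosen last. The constants in error estimates do not depend on $B$. Proofs are in Appendix A.

**3. Convergence for Well-Conditioned Directions.** The two lemmas of this section adapt standard arguments for the Jacobi process: the first resembles its quadratic convergence [10], and the second its convergence with restricted angles [11]. An *$L$-sweep* applies $L$ once to every pair of a set, in a fixed order.

LEMMA 3.1. *If $w=w(X)\le1/M$, then after an $L$-sweep $w(X)\le Mw^2$.*

LEMMA 3.2. *For any set $X$ of at most $n$ directions there is a prescribed sequence $Q(X)$ of $O(n^4\log n)$ rotations within $X$ with the following property. If $G(X)\ge\eta^2$ initially, then $w(X)\le\tau$ at the end.*

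To orthonormalize a set it therefore suffices to raise its Gram determinant to $\eta^2$.

**4. Convergence for Arbitrarily Conditioned Directions.**

4.1. *Definition of the Sequence.* The directions are incorporated one at a time. The first procedure makes a direction $u$ nearly conjugate to a set $X$, while keeping control of how $u$ moves.

*Procedure $Z(X,u)$.* Let $r$ be the least integer with $(3/4)^{2^r}\le\eta^2$. Repeat the following $r$ times: apply $Q(X)$, and then apply $L(u,x)$ for each $x\in X$ in turn. Finish with $Q(X)$.

The second procedure incorporates $d_m$. Its parameter $K$ determines how much ill-conditioning it can remove.

*Procedure $W(m,K)$.* Write $X=(d_1,\dots,d_{m-2})$, $u=d_{m-1}$ and $v=d_m$.

*Step A.* Apply $L(u,v)$ and then $Z(X,u)$.

*Step B.* Repeat $\lceil(128/t)\log(\pi/\eta)\rceil$ times: rotate $(u,v)$ through $-\arctan t$ and apply $Z(X,u)$.

*Step C.* Repeat the following *round* $K$ times. Make an $L$-sweep of $X$. Then, for each $x\in X$ in turn, apply $L(u,x)$, $V(v,x)$, $L(u,x)$.

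*Step D.* Rotate $(u,v)$ through $\pi/4$.

*Step E.* Apply $Q(X,u,v)$. $\square$

Let $\Sigma_K$ consist of a rotation of $(d_1,d_2)$ through $\pi/4$, then $W(3,K),\dots,W(n,K)$, and then $K$ $L$-sweeps of all the directions. Our sequence is the concatenation
$$\Sigma_{K_0},\ \Sigma_{2K_0},\ \Sigma_{4K_0},\ \dots,\qquad K_0=\lceil n^2\log^3n\rceil. \tag{4.1a}$$
It depends only on $n$.

THEOREM 4.1. *Apply (4.1a), in exact arithmetic, to any positive definite quadratic and any independent starting directions. For every $0<\epsilon\le\frac14$ we have $\|A^{(k)}-I\|_F\le\epsilon$ whenever*
$$k\ge C\bigl(n^5\log^3n+n^3\log\log(\kappa/\epsilon)\bigr).$$

At that point the step $x\mapsto x-\sum_i d_i\,[\psi(x+d_i)-\psi(x-d_i)]/2$ multiplies the distance to the minimizer, in the $A$-norm, by at most $\epsilon$.

4.2. *Proof of Convergence.* We first describe the mechanism. Suppose that $(X,u)$ is orthonormal and that $v$ lies extremely close to its span. In effect, $v$ is an unknown point on a sphere.

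Step A ensures that $v$ is not close to $-u$. Step B imitates a flow on the sphere which draws every point other than $-u$ towards $u$. The lengths of these two steps do not depend on $\kappa$.

The Gram matrix is now close to a *known* singular matrix. Step C is designed so that its linearization there annihilates all weights except that of $(u,v)$. These weights consequently decrease quadratically, until the angle between $u$ and $v$ accounts for the whole of the near dependence. Step D then restores the determinant at once.

The first lemma says that a pass of $u$ against an orthonormal set moves $u$ about halfway towards the normal to that set. The set itself supplies the other half of the correction.

LEMMA 4.1. *Let $X$ be orthonormal, and let $a=Pu$ satisfy $\|a\|\le\frac34$. Apply $L(u,x)$ for each $x\in X$ in turn. Let $a'$ be the projection of the new direction $u'$ onto the new span of $X$. Then*
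$$\|a'\|\le\|a\|^2,\qquad\|u'-u\|\le\|a\|/\sqrt2,\qquad\|u'-u+a/2\|\le\|a\|^2.$$
*If only $w(X)\le\tau$ is assumed, the same bounds hold with $\eta^2$ added to each right-hand side.*

Call $(X,u)$ *settled* if $w(X)\le\eta$ and $\|Pu\|\le\eta$.

LEMMA 4.2. *Suppose that $w(X)\le\eta$ and that $a=Pu$ satisfies $\|a\|\le\frac34$. After $Z(X,u)$ the set is settled, and the new direction $u^*$ satisfies*
$$\|u^*-u\|\le1.3,\qquad\|u^*-u+a/2\|\le3\|a\|^2+\eta.$$

The next lemma brings the near dependence to a known position.

LEMMA 4.3. *Suppose that $(X,u)$ is settled before Step A and that $G(X,u,v)\le\eta^2$ after Step B. Then after Step B the set $(X,u)$ is settled and $\|v-u\|\le C\eta$.*

The following lemma is the source of the double logarithm.

LEMMA 4.4. *Let $w$ be the largest weight in $(X,u,v)$ apart from that of $(u,v)$. Put $c=\langle u,v\rangle$ and $G=G(X,u,v)$. Suppose that $c>0$ and $w+G\le1/M$. Then*
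$$1-c^2\le2G+w, \tag{4.2a}$$
*and after one round of Step C we have $c'>0$ and*
$$w'\le Mw(w+G). \tag{4.2b}$$

Together these give the inductive step.

LEMMA 4.5. *Suppose that $w(d_1,\dots,d_{m-1})\le\tau$ and $G(d_1,\dots,d_m)\ge2^{-2^K}$. Then after $W(m,K)$ we have $w(d_1,\dots,d_m)\le\tau$.*

**5. Lower Bounds in Three Variables.** For $n=2$, one rotation through $\pi/4$ gives exact conjugacy. We now take $n=3$. For $0<h\le\frac12$, let $\mathcal P(\phi,h)$ be a problem whose starting directions, in an $A$-orthonormal basis, are
$$(1,0,0),\qquad(0,1,0),\qquad\bigl(\sqrt{1-h^2}\cos\phi,\ \sqrt{1-h^2}\sin\phi,\ h\bigr).$$
The eigenvalues of $A^{(1)}$ are $1$ and $1\pm\sqrt{1-h^2}$, so $h^{-2}\le\kappa\le4h^{-2}$.

THEOREM 5.1. *There is an absolute constant $C$ such that the following hold for $n=3$ and all $T\ge1$.*

(i) *Fix any $T$ plane rotations, and let $h\le\exp(-C^T)$. For a set of $\phi\in[0,2\pi)$ of measure at least $\pi$, the problem $\mathcal P(\phi,h)$ has $\|A^{(T+1)}-I\|_F\ge\frac12$.*

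(ii) *Let $h\le C^{-T^2}$. On $\mathcal P(\pi/3,h)$, every sequence of $T$ rotations through $\pm\pi/4$ leaves $\|A^{(T+1)}-I\|_F\ge\frac12$.*

By (i) and Theorem 4.1, the least number of prescribed plane rotations that guarantees $\|A^{(k)}-I\|_F\le\frac14$ in three variables has exact order $\log\log\kappa$. In particular, no prescribed sequence has quadratic termination. Averaging over $\phi$ shows that choosing the sequence at random does not help. Part (ii) applies even if the pairs and signs are chosen with full knowledge of the problem.

We compare with the *planar run*, in which $h=0$. Let $c_k$ be the inner product of the $k$th current pair in that run, and put
$$g_k=1-c_k^2,\qquad\Gamma=g_1\cdots g_T.$$

LEMMA 5.1. *If the planar run is well defined and $0<h\le\Gamma/(40\cdot4^T)$, then $\|A^{(T+1)}-I\|_F\ge\frac12$.*

It remains to bound $\Gamma$ from below. For real $\phi$, the construction of Section 4 shows that $\Gamma$ can be doubly exponentially small. For complex $\phi$ with a large imaginary part, however, a rotation essentially averages the imaginary parts of two angles. Pairwise averaging cannot equalize three numbers of the form $0,0,Y$ with $Y\neq0$, an obstruction familiar from the theory of gossip algorithms [12]. Jensen's formula carries this information back to real $\phi$.

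LEMMA 5.2. *For any $T$ plane rotations,*
$$\frac1{2\pi}\int_0^{2\pi}-\log\Gamma\,d\phi\le C^T.$$

**6. Conclusion.** A prescribed sequence of rotations can remove ill-conditioning in a number of steps doubly logarithmic in $\kappa$, without estimating any weight. In three variables no prescribed sequence of plane rotations has a better order, and angles other than $\pm\pi/4$ are needed to attain it.

Our lower bounds do not cover $n\ge4$ or general orthogonal matrices. We expect quadratic termination to be impossible there too, but have not proved it. The powers of $n$ in Theorem 4.1 are unlikely to be optimal, and we have not analyzed rounding errors or nonquadratic functions.

The theorem describes what Powell's technique can achieve when nothing is adapted to the problem. A method that estimates inner products and acts on them can, of course, apply the Gram–Schmidt process with $O(n^2)$ function values.

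**Appendix A.**

*Proof. Lemma 2.1.* The pair is post-multiplied by $F(c)=\Omega_1N_1\cdots\Omega_rN_r$, where the $\Omega_i$ are the rotation matrices and the $N_i$ are diagonal normalizing matrices. By (2.2b), $F$ is analytic for $|c|<1$ and $N_i(0)=I$. Since $\Omega_1\cdots\Omega_r=I$, we have $F(0)=I$, and $F'(0)$ is a sum of orthogonal conjugates of diagonal matrices. In particular $F'(0)$ is symmetric.

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The final Gram matrix of the pair is
$$F^T(I+cJ)F=I+c\Bigl(\prod\cos2\theta_i\Bigr)J+O(c^2).$$
Differentiating at zero gives $F'(0)=-\omega J$. $\square$

*Proof. Lemma 3.1.* While all weights are at most $2w$, a move $L$ annihilates the weight of its own pair and, by Lemma 2.1, changes any other by at most $Cw^2$. There are fewer than $n^2$ moves. For large $C_0$ these changes total at most $Mw^2\le w$, so the proviso holds throughout. Every weight is annihilated once, and the result follows. $\square$

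*Proof. Lemma 3.2.* Consider a sweep that rotates every pair once through $\theta=1/(16n)$. Let $\mu_{ij}$ be the largest weight of $(i,j)$ during the sweep, and let $\sigma_{ij}$ be its weight just before it is rotated. Set the diagonal entries of $\mu$ and $\sigma$ to zero.

Rotating $(i,j)$ does not increase its own weight. By (2.1a), rotating $(i,l)$ changes the weight of $(i,j)$ by at most $2\theta(\mu_{ij}+\mu_{lj})$. Hence
$$\mu_{ij}\le\sigma_{ij}+2\theta\sum_{l\ne i,j}(2\mu_{ij}+\mu_{lj}+\mu_{il}).$$
The matrix of all ones has spectral norm at most $n$, so $\|\mu\|_F\le\|\sigma\|_F+8n\theta\|\mu\|_F$. Therefore $\|\sigma\|_F\ge e/2$, where $e$ is measured at the start of the sweep.

By (2.2b) and (2.2c), the sweep reduces $\Phi$ by at least
$$\sin^22\theta\sum_{i<j}\sigma_{ij}^2\ \ge\ \tfrac14\theta^2e^2\ \ge\ \tfrac14\theta^2\min(\Phi,\tfrac14).$$
Initially $\Phi\le2\log(1/\eta)=O(\log n)$. A fixed number $O(n^2\log n)$ of such sweeps thus gives $\Phi\le1/(12M^2)$, and so $Mw(X)\le\frac12$.

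By Lemma 3.1, each further $L$-sweep at least squares this bound on $Mw(X)$. A further $O(\log n)$ of them give $w(X)\le\tau$. $\square$

*Proof. Lemma 4.1.* Let $x_1,\dots,x_k$ be the original members of $X$. Write $u=\nu+\sum a_jx_j$, with $\nu$ orthogonal to $X$, and put $s=\|a\|^2\le9/16$. Let $\chi_j$ and $\alpha_j\ge1$ be the quantities in (2.3a) for the $j$th move, and let $\Pi_j=\alpha_1\cdots\alpha_j$, with $\Pi_0=1$.

That move changes the coefficient of $x_j$ in $u$ from $\sin\chi_j=\Pi_{j-1}a_j$ to $\sin(\chi_j/2)$. It multiplies $\nu$ and every other coefficient by $\alpha_j$. Hence
$$u'=\Pi_k\nu+\sum b_jx_j,\qquad b_j=\frac{\Pi_k}{2\alpha_j\cos(\chi_j/2)}\,a_j.$$
We have $\Pi_k\ge\alpha_j$ and $\alpha_j\cos(\chi_j/2)\ge1$, so the factor multiplying $a_j$ lies in $[\frac12,\frac12\Pi_k]$. Also $\Pi_k\|\nu\|\le1$, which gives
$$\Pi_k\le(1-s)^{-1/2}\le1+s.$$
It follows that $\|u'-u+a/2\|\le\Pi_k-1\le s$, and that
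$$\|u'-u\|^2\le(1-\sqrt{1-s})^2+s/4\le s/2.$$

Since $|\sin\chi_j|\ge|a_j|$, relations (2.2a) and (2.2b) give
$$1-\|a'\|^2\ \ge\ G(X',u')=\frac{1-s}{\prod\cos^2\chi_j}\ \ge\ (1-s)(1+s).$$
This proves the three exact bounds.

Now assume only $w(X)\le\tau$. Symmetric orthonormalization gives an orthonormal basis of the same span, each member of which is within $n\tau$ of the corresponding member of $X$. In the pass for that basis, every current weight is at most $\frac34$, because the component along $\nu$ only grows.

The move $L$ has an absolute Lipschitz constant on pairs of weight at most $0.9$. The outputs of the two passes therefore differ by at most $C^n\tau$ in each vector. Their Gram determinants differ by at most $2nC^n\tau$, by Hadamard's inequality. For large $B$ this is at most $\eta^4$, which proves the last assertion. $\square$

*Proof. Lemma 4.2.* Initially $G(X,u)\ge\frac34\cdot\frac7{16}>\frac14$. This determinant does not decrease, and it is a lower bound for $G(X)$. Every call of $Q(X)$ therefore gives $w(X)\le\tau$, while leaving $u$ and the span of $X$ unchanged.

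Let $a^{(i)}$ be the projection of $u$ after $i$ passes. Lemma 4.1 gives $\|a^{(i+1)}\|\le\|a^{(i)}\|^2+\eta^2$, and hence
$$\|a^{(i)}\|\le\|a\|^{2^i}+C\eta^2.$$
So the set ends settled. The total displacement of $u$ is at most
$$2^{-1/2}\sum_{i\ge0}(3/4)^{2^i}+Cr\eta^2<1.3.$$

For the second bound, apply the third estimate of Lemma 4.1 to the first pass and the second estimate to the others. Then use $\sum_{i\ge1}\|a\|^{2^i}\le2\|a\|^2$ and $Cr\eta^2\le\eta$. $\square$

*Proof. Lemma 4.3.* By monotonicity, $G(X,u,v)\le\eta^2$ throughout. Let $\gamma\in(0,\pi)$ be the angle between $u$ and $v$.

1. The move $L(u,v)$ turns $u$ through less than $\pi/4$. Afterwards $\|Pu\|\le\eta+2^{-1/2}<\frac34$ and $\|u+v\|=\sqrt2$. By Lemma 4.2, at the end of Step A the set $(X,u)$ is settled and $\|u+v\|\ge\sqrt2-1.3>0.1$. Thus $\gamma\le\pi-0.1$.

2. Consider one repetition in Step B, starting from a settled set. Put $f=v-u\cos\gamma$, so that $f$ is orthogonal to $u$ and $\|f\|=\sin\gamma$.

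By (2.2a), $v$ is within $\sqrt2\,\eta$ of the span of $(X,u)$, and hence so is $f$. Moreover $|\langle f,u-Pu\rangle|=|\langle f,Pu\rangle|\le\eta$. Consequently $\|f-Pf\|\le4\eta$.

Use polar angles in the plane of $u$ and $v$, with $u$ at $0$ and $v$ at $\gamma$. The rotation produces the unit vectors $u_1$ and $v_1$ along $u-tv$ and $v+tu$. Their polar angles are
$$-t\sin\gamma+O(t^2\sin\gamma)\qquad\text{and}\qquad\gamma-t\sin\gamma+O(t^2\sin\gamma).$$
Thus $u_1=u-tf+O(t^2\sin\gamma)$ and $Pu_1=-tf+O(t^2\sin\gamma+\eta)$.

For small $t$, Lemma 4.2 applies. It leaves the set settled and replaces $u_1$ by
$$u-\tfrac12tf+O(t^2\sin\gamma+\eta).$$
Within the same error, this is the unit vector of polar angle $-\frac12t\sin\gamma$. The new angle is therefore
$$\gamma'=\gamma-\tfrac12t\sin\gamma+O(t^2\sin\gamma+\eta).$$

3. Fix $t$ so small that $\gamma'\le\gamma-\frac14t\sin\gamma+C\eta$. On $[0,\pi-0.1]$ we have $\sin\gamma\ge\gamma/32$, so
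$$\gamma'\le(1-t/128)\gamma+C\eta.$$
For large $B$ this preserves $\gamma\le\pi-0.1$. After the stated number of repetitions it gives $\gamma\le C\eta$. $\square$

*Proof. Lemma 4.4.* The Gram determinant of $(I-P)u$ and $(I-P)v$ equals $G/G(X)$, which is at most $2G$. By (2.2d), it differs from $1-c^2$ by $O(nw^2)$. This proves (4.2a). In particular $1-c\le2G+w$.

Suppose provisionally that all weights other than that of $(u,v)$ stay below $3w$ during the round. By Lemma 2.1, each move changes $\langle u,v\rangle$ by $O(w^2)$. For large $C_0$ it follows that $1-\langle u,v\rangle\le2(G+w)$ throughout, and so $c'>0$.

For $x\in X$, consider the coordinates $(p,q)=(\langle u,x\rangle,\langle v,x\rangle)$. Up to errors $O(w(w+G))$, Lemma 2.1 gives
$$L(u,x):\ (p,q)\mapsto\bigl(0,\ q-\tfrac12p\bigr),\qquad
V(v,x):\ (p,q)\mapsto\bigl(p-\tfrac23q,\ -\tfrac13q\bigr).$$
Every other move changes these two coordinates by $O(w^2)$. With $q_1=q-\frac12p$, the three moves for $x$ thus act, up to such errors, as
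$$(p,q)\mapsto(0,q_1)\mapsto\bigl(-\tfrac23q_1,\ -\tfrac13q_1\bigr)\mapsto(0,0).$$
A weight within $X$ is annihilated by its own move and changed by $O(w^2)$ by any other.

There are $O(n^2)$ moves, and each coordinate undergoes at most three of the displayed linear maps. The accumulated error is therefore at most $Mw(w+G)\le w$ if $C_0$ is large. Without errors, no weight in question would exceed $\frac32w$. This justifies the provisional bound by induction over the moves, and proves (4.2b). $\square$

*Proof. Lemma 4.5.* By (2.2d), $(X,u)$ is initially settled. By Lemma 3.2, it suffices to show that $G(X,u,v)\ge\eta^2$ after Step D. Suppose not. Then $G(X,u,v)<\eta^2$ throughout Steps A to D.

Let $g$ be its value at the end of Step C. We have $g\ge2^{-2^K}$, and $g$ is an upper bound for all its earlier values. Put $\xi=\max(w,g)$, with $w$ as in Lemma 4.4.

By Lemma 4.3, Step C begins with $c>0$ and $\xi\le C\eta$. For large $B$ this implies $2M\xi\le\frac12$. Each round now gives $w'\le2M\xi^2$, and hence
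$$2M\xi'\le\max\{(2M\xi)^2,\ 2Mg\}.$$
The hypotheses of Lemma 4.4 therefore persist. After $K$ rounds,
$$2M\xi\le\max\{2^{-2^K},\ 2Mg\}=2Mg.$$
Thus $w\le g$, and (4.2a) gives $1-c^2\le3g$. By (2.2b), Step D raises the determinant to $g/(1-c^2)\ge\frac13$. This is a contradiction. $\square$

*Proof. Theorem 4.1.* Procedure $Z$ uses $O(n^4\log^2n)$ rotations, and $W(m,K)$ uses $O(n^4\log^3n+n^2K)$. Hence $\Sigma_K$ has length $O(n^3K)$ for $K\ge K_0$.

The largest eigenvalue of $A^{(1)}$ is at least one, so $\det A^{(1)}\ge\kappa^{-n}$. By (2.2a) and (2.2b), every subset of the directions has Gram determinant at least $\kappa^{-n}$ at all times.

Let $K$ be the first number in $K_0,2K_0,4K_0,\dots$ for which
$$2^{-2^K}\le\min(\kappa^{-n},\ \epsilon^2/3).$$
Then $K=O(K_0+\log\log(\kappa/\epsilon))$, and $\Sigma_K$ ends after $O(n^3K)$ rotations in all.

Its first rotation makes $d_1$ and $d_2$ conjugate. By Lemma 4.5 and induction, $w(d_1,\dots,d_n)\le\tau$ after $W(n,K)$. The final $L$-sweeps give $Mw\le2^{-2^K}$ by Lemma 3.1, and so $\Phi\le\epsilon^2/3$.

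Later rotations cannot increase $\Phi$. By (2.2c), $\|A^{(k)}-I\|_F\le\epsilon$ from then on. $\square$

*Proof. Lemma 5.1.* In the planar run, the denominators in (2.1a) at step $k$ are at least $(g_k/2)^{1/2}$. For nonzero vectors,
$$\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|x\|.$$
Step $k$ therefore multiplies the largest discrepancy between corresponding vectors of the two runs by at most $4/g_k$.

The discrepancy is initially at most $2h$, and so finally at most $1/20$. All three final directions are thus within $1/20$ of a plane, and $A^{(T+1)}$ has an eigenvalue at most $3/400$. $\square$

*Proof. Lemma 5.2.* Increasing an angle by $\pi/2$ only interchanges the two outputs and changes a sign. We shall allow arbitrary signs after every step. After relabeling the pairs, we may therefore assume $|\theta|\le\pi/4$.

1. *The complex run.* Represent the planar directions by complex numbers, starting from $(z_1,z_2,z_3)=(1,i,\zeta)$ with $\zeta=e^{i\phi}$. For a step on $(p,q)$, put $\rho=z_p/z_q$ and $s=\tan\theta$. Then
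$$
(z_p')^2=z_p^2\,\frac{1+s/\rho}{1+s\rho},\qquad
(z_q')^2=z_q^2\,\frac{1-s\rho}{1-s/\rho},\qquad
g_k=-\tfrac14(\rho-1/\rho)^2. \tag{A.1}
$$
Use these formulas for complex $\zeta$, with all $4^T$ choices of square roots. We claim that, for some $Y\in[0,C^T]$, every such run is well defined and has all $|g_k|\ge\frac12$ on the circle $|\zeta|=e^Y$.

2. *A real model.* The model consists of numbers $y_1,y_2,y_3$ and one *locked* pair. It starts from $(0,0,Y)$, with $(1,2)$ locked. At a step on $(p,q)$, put $\delta=y_p-y_q$ and $b=-\log|s|\in[0,\infty]$. There are three cases.

(a) If $(p,q)$ is locked, add
$$\frac14\log\frac{1+s^2e^{-2\delta}}{1+s^2e^{2\delta}}$$
to $y_p$ and subtract it from $y_q$.

(b) If $(p,q)$ is not locked and $|\delta|\le b$, do nothing.

(c) If $(p,q)$ is not locked and $|\delta|>b$, keep $y_p+y_q$ fixed and change $y_p-y_q$ to $b\operatorname{sgn}\delta$. The pair $(p,q)$ becomes the locked pair.

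Record at each unlocked step whether (b) occurs, or (c) with $\delta>0$, or (c) with $\delta<0$. There are at most $3^k$ such histories of $k$ steps.

For a fixed history, the $y_j$ are affine functions of $Y$. The two locked members have equal slopes, and the third slope differs from theirs by $\pm2^{-j}$, where $j$ counts the occurrences of (c). Indeed, (a) and (b) preserve slopes, while (c) averages two unequal slopes. At an unlocked step, $\delta$ therefore has slope of modulus at least $2^{-T}$.

Fix a margin $\Lambda\ge3$. For one step and one history, the values of $Y$ for which an unlocked $\delta$ is within $\Lambda$ of $0$, $b$ or $-b$ have measure at most $6\Lambda2^T$. We can thus choose $Y\in[0,7\Lambda T6^T]$ so that this never happens.

3. *Comparison with the model.* Let $|\zeta|=e^Y$. Suppose that, before some step, every $\log|z_j|$ is within $\varepsilon\le1/10$ of $y_j$. Suppose also that the ratio of the locked pair has argument within $\varepsilon$ of $\pm\pi/2$. We check that the same statements hold after the step, with $\varepsilon$ replaced by $C(\varepsilon+e^{-\Lambda})$.

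In case (b), both $s\rho$ and $s/\rho$ are $O(e^{-\Lambda})$. Each of $z_p,z_q$ is multiplied by $\pm1+O(e^{-\Lambda})$.

In case (c) with $\delta>0$, formulas (A.1) give
$$(z_p')^2=z_pz_q/s,\qquad(z_q')^2=-s\,z_pz_q,$$
each with relative error $O(e^{-\Lambda})$. These agree with the model, and the new ratio is imaginary to the same accuracy. The case $\delta<0$ is symmetric.

In case (a), suppose first that $\rho=\pm ie^\delta$ exactly. Then the changes in the moduli are those of the model, and
$$(\rho')^2=\frac{\rho^2-s^2}{1-s^2\rho^2}<0.$$
Within an angle $1/10$ of the imaginary axis, the derivative of $\log(1+x)$ with respect to $\log x$ is bounded by $2$. Applying this to the four factors in (A.1) shows that the error grows by at most an absolute factor.

The initial error is zero. Taking $\Lambda$ to be a large constant multiple of $T$ keeps it below $1/10$ throughout, and none of the four factors vanishes. At a locked step $\rho$ is nearly imaginary. At an unlocked step $|\log|\rho||\ge\Lambda-\frac15$. In both cases $|g_k|\ge\frac12$, which proves the claim.

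4. *Return to the unit circle.* Let $N(\zeta)$ be the product of $g_1\cdots g_T$ over all $4^T$ runs. The runs are well-defined algebraic functions of $\zeta$, and analytic continuation permutes them. Hence $N$ is a rational function.

To bound its degree, regard all these functions as meromorphic on one compact Riemann surface that covers the $\zeta$-sphere. Let $H(f)$ be the number of poles of $f$, counted with multiplicity, divided by the degree of the covering. Then $H$ is subadditive under sums, products and quotients, it vanishes on constants, and $H(f^2)=2H(f)$.

By (A.1), each step multiplies $\max_jH(z_j)$ by at most three, and $H(g_k)\le8\cdot3^T$. Therefore
$$\deg N\le8T\,12^T.$$

By Jensen's formula, the mean of $\log|N|$ on $|\zeta|=e^y$ is a Lipschitz function of $y$ with constant $\deg N$. The claim now gives
$$\frac1{2\pi}\int_0^{2\pi}-\log|N(e^{i\phi})|\,d\phi\ \le\ T4^T\log2+Y\deg N\ \le\ C^T.$$
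For all but finitely many real $\phi$, every run consists of real unit vectors and has $0<g_k\le1$. The actual planar run is among them. Thus $\Gamma\ge|N(e^{i\phi})|$, and the lemma follows. $\square$

*Proof. Theorem 5.1.* (i) Since $-\log\Gamma\ge0$, Lemma 5.2 and Markov's inequality give $\Gamma\ge\exp(-2C^T)$ on a set of measure at least $\pi$. Apply Lemma 5.1 and enlarge $C$.

(ii) In the planar run, a rotation through $\pm\pi/4$ replaces two lines by their two bisectors. We claim that before step $k$ two of the lines are perpendicular, and that the angle from either of them to the third has the form
$$x=\frac{\pi j}{3\cdot2^k},\qquad j\ \text{an integer not divisible by }3.$$
This holds for $k=1$, as $\phi=\pi/3$. A step replaces $x$ by $x$ or by $\pm x/2$, modulo $\pi/4$, and so preserves the claim.

It follows that $g_k\ge4^{-k-1}$, and hence $\Gamma\ge16^{-T^2}$. Lemma 5.1 completes the proof. $\square$

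---

1. M. J. D. POWELL, "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *Comput. J.*, v. 7, 1964, pp. 155–162.
2. M. J. D. POWELL, *Unconstrained Minimization Algorithms Without Computation of Derivatives*, U.K.A.E.A. Harwell Report HL72/1713, 1972.
3. L. NAZARETH, "Generation of conjugate directions for unconstrained minimization without derivatives," *Math. Comp.*, v. 30, 1976, pp. 115–131.
4. I. DETHERAGE & R. SHAH, *A Unified Perspective on Orthogonalization and Diagonalization*, arXiv:2505.02023, 2025.
5. T. GLASMACHERS & O. KRAUSE, "Convergence analysis of the Hessian estimation evolution strategy," *Evol. Comput.*, v. 30, 2022, pp. 27–50.
6. A. METEREZ, A. JOUDAKI, F. ORABONA, A. IMMER, G. RÄTSCH & H. DANESHMAND, "Towards training without depth limits: batch normalization without gradient explosion," *Internat. Conf. on Learning Representations*, 2024.
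7. Y. NAKATSUKASA & R. W. FREUND, "Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions," *SIAM Rev.*, v. 58, 2016, pp. 461–493.
8. P.-O. LÖWDIN, "On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals," *J. Chem. Phys.*, v. 18, 1950, pp. 365–375.
9. D. YOUNG, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, v. 76, 1954, pp. 92–111.
10. J. H. WILKINSON, "Note on the quadratic convergence of the cyclic Jacobi process," *Numer. Math.*, v. 4, 1962, pp. 296–300.
11. P. HENRICI, "On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices," *J. Soc. Indust. Appl. Math.*, v. 6, 1958, pp. 144–162.
12. G. SHI, B. LI, M. JOHANSSON & K. H. JOHANSSON, "Finite-time convergent gossiping," *IEEE/ACM Trans. Networking*, v. 24, 2016, pp. 2782–2794.
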